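\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\waste}{\operatorname{waste}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\fil}{\operatorname{fill}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Solve}{\textsc{Solve}}

\title{Beyond Mergeable Constraints:\\ Approximating Capacitated Sum of Radii in Quasi-Polynomial Time}
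\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In capacitated sum of radii clustering, $n$ points of a metric space must be divided into at most $k$ clusters of at most $U$ points each, with minimum total radius. Capacities are the most basic constraint that is not mergeable, and the known constant-factor approximations in general metrics all take time exponential in $k$. For large $k$, the only guarantee we are aware of is the logarithmic one that follows from tree embeddings.

We give a randomized $O((\log\log n)^3)$-approximation that runs in quasi-polynomial time for every $k$ and $U$, in every metric. It violates neither the capacity nor the number of clusters, and it also applies to the sum of diameters. The algorithm uses the ellipsoid method to learn where random partitions damage an optimal solution. The separating hyperplanes come from comparing the algorithm with a hybrid of the optimum and its own output.
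\end{abstract}

\section{Introduction}

The sum of radii problem ($k$-MSR) asks for a division of $n$ points of a metric space into at most $k$ clusters whose radii have the smallest possible sum. Its unconstrained version is now well understood. After a long period in which constant factors were the best known in polynomial time~\cite{CP,BERW}, Grandoni, Gupta and Yadav found a parameterized approximation scheme~\cite{GGY1} and then a PTAS~\cite{GGY2}. Gadekar~\cite{Gad} proved that the problem is $\mathrm{W}[2]$-hard and has no efficient parameterized approximation scheme unless $\mathrm{W}[2]=\mathrm{FPT}$.

A useful feature of the objective is that a connected family of balls can be replaced by one ball of comparable cost. This step remains valid under \emph{mergeable constraints}~\cite{AS}, that is, constraints preserved by uniting clusters. Fairness and lower bounds are examples. Improving on~\cite{CDHRS,BC}, Gadekar~\cite{Gad} obtained an FPT $(\frac83+\eps)$-approximation for all such constraints at once.

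\paragraph*{Capacities.}
The simplest constraint outside this framework is an upper bound $U$ on the size of a cluster. Capacitated $k$-MSR has been studied extensively in FPT time, starting with the $28$-approximation of Inamdar and Varadarajan~\cite{IV} and continuing in~\cite{BLS,JKY,FG,DL}. Recently, Feng et al.~\cite{Feng} reached the factor $2$ and showed that any smaller constant is NP-hard and $\mathrm{W}[1]$-hard to achieve. All these algorithms guess information about every optimal cluster, so they give no efficient method when $k$ is large.

\begin{question}\label{q}
How well can capacitated $k$-MSR be approximated without spending time exponential in $k$?
\end{question}

One obtains a factor $O(\log n)$ by embedding the metric into a random hierarchical tree~\cite{FRT} and solving the problem there by dynamic programming. We know of no better guarantee for general metrics. Our main result improves this factor exponentially, in quasi-polynomial time.

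\begin{theorem}\label{thm:main}
There is a randomized algorithm for capacitated $k$-MSR with uniform capacity $U$ that runs in time $n^{(\log n)^{O(1)}}$ and, with high probability, computes an $O((\log\log n)^3)$-approximation. Its output has at most $k$ clusters, each of at most $U$ points. The same holds for the sum of diameters.
\end{theorem}

Consequently, for no constant $c>0$ is a $(\log n)^c$-approximation NP-hard, unless NP has randomized quasi-polynomial algorithms. Table~\ref{tab} places the result in context.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Running time} & \textbf{Factor} & \textbf{Reference}\\
\midrule
$2^{O(k^4\log k)}\,n^{O(1)}$ & $2$ & \cite{Feng}\\
$n^{O(1)}$ & $O(\log n)$ & via \cite{FRT}\\
$n^{(\log n)^{O(1)}}$ & $O((\log\log n)^3)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Uniform capacitated $k$-MSR in general metrics, with no constraint violated.}
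\label{tab}
\end{table}

\paragraph*{Techniques.}
We begin by recovering a form of mergeability. A set of $s$ points needs $\lceil s/U\rceil$ clusters and leaves $(-s)\bmod U$ places unused. This \emph{waste} never increases when sets are united, and a clustering has at most $k$ clusters exactly when its waste is at most $kU-n$. We therefore allow oversized clusters, split them at the end, and keep exact account of the waste.

The algorithm recursively halves the diameter by random partitions. A tree embedding loses a logarithm for two reasons. First, an optimal cluster pays for the risk of being cut at each of logarithmically many scales. We arrange that it pays at only $O(\log\log n)$ scales, near the one at which the optimum around it becomes dense. Second, a single partition of a general metric already loses a logarithm. This loss would drop to $O(\log\log n)$ if we knew which places to protect, but these depend on the optimum.

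Our main idea is a way to learn these places (Lemma~\ref{lem:repair}). Suppose that our current solution $F$ spends very little near the places we failed to protect. Replacing the optimum by $F$ there gives a hybrid that needs no more protection, so $F$ is competitive with this hybrid. The hybrid may have too much waste, but then local changes to $F$ can remove the excess. Either we find enough disjoint changes and finish, or we obtain a measure that is concentrated near the unknown places. That measure is a separating hyperplane for the ellipsoid method.

The second new ingredient is a random partition in which every point shares its cell with an almost nearest member of a given set of centers (Lemma~\ref{lem:split}). It lets us separate heavily overlapping clusters, which an ordinary partition would shatter.

\paragraph*{Limitations.}
Theorem~\ref{thm:main} answers Question~\ref{q} only in part. We do not obtain a constant factor or polynomial time, and we do not treat non-uniform capacities or separate facility sets. No exponent has been optimized.

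\subsection{Further Related Work}

\paragraph*{Capacitated clustering.}
For the maximum radius, capacities admit constant factors in polynomial time~\cite{KS,CHK}. That objective involves only one distance scale. Rounding inside the ellipsoid method goes back to Carr et al.~\cite{CFLP}, and has been used for capacitated facility location~\cite{ASS} and $k$-median~\cite{Li}. We follow this scheme with a different kind of inequality.

\paragraph*{Random partitions.}
Gibson et al.~\cite{GKKPV} obtained a QPTAS for unconstrained $k$-MSR by guessing the few optimal balls that a random partition cuts. We use their idea where the optimum is sparse. With capacities it need not be sparse. Regrouping cut clusters at dense places is in the spirit of Arora's patching lemma~\cite{Aro}, and a division into sparse and dense regions appears in~\cite{BGK}. Our partitions are built from those of Bartal~\cite{Bar} and of Miller, Peng and Xu~\cite{MPX}.

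\paragraph*{Organization.}
Section~\ref{sec:pre} fixes notation and recalls standard tools, two of which are proved in Appendix~\ref{app}. Section~\ref{sec:alg} presents the algorithm. Section~\ref{ss:sparse} treats the sparse case, and Sections~\ref{ss:repair}--\ref{ss:dense} treat the dense case.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations.}
In a metric space $(X,d)$ on $n$ points, let $\ball(x,r)=\{p\in X:d(x,p)\le r\}$. A set $Z$ \emph{cuts} $S$ if it contains some but not all points of $S$. A partition cuts $S$ if one of its cells does. For a vector $z$ indexed by points, $z(S)$ is the sum of its entries in $S$.

\begin{definition}[Capacitated Sum of Radii]
Given $(X,d)$ and integers $k$ and $U\le n$ with $kU\ge n$, choose at most $k$ centers in $X$ and assign each point to a center, with at most $U$ points per center. Minimize the sum, over the centers, of the largest distance to an assigned point.
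\end{definition}

The diameter of a cluster is at most twice its radius, and is at least its radius around any of its own points. So we minimize the sum of diameters, and write $\opt$ for its optimum. The case $\opt=0$ is trivial. Otherwise, guess the largest optimal diameter and scale it to $n$. For $p\ne q$, round $d(p,q)$ up to a positive integer and cap it at $n^3$. This gives a metric and at most doubles $\opt$. Now $\opt\le 2n^2$, so our solution uses no capped distance. We assume that $n$ exceeds a large constant, and use brute force otherwise. Set
\begin{gather*}
\ell=\lceil\log_2n\rceil,\qquad \alpha=\lceil\log_2\ell\rceil,\qquad L=3\ell,\qquad \eps=\ell^{-2},\qquad \Lambda=\ell^5,\qquad M=\Lambda^{22},\\
K=10^5,\qquad \omega=2K^4,\qquad \eta=1/(K^2\alpha),\qquad \beta=40\ln\Lambda=O(\alpha).
\end{gather*}

\paragraph*{Random partitions.}
A \emph{carving} of rate $\theta\ge1$ is given by ordered centers $x_i$ with scales $r_i$. Draw independent $T_i\in[0,1]$ with density proportional to $e^{-\theta t}$. Each point joins the first ball $\ball(x_i,(1+T_i)r_i)$ that contains it, if any. A ball \emph{splits} $S$ if it cuts $S$ and no earlier ball contains $S$. If several carvings are applied in turn to the remaining points, then $S$ meets at most one more cell than the total number of balls that split it.

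\begin{lemma}[after \cite{Bar}]\label{lem:carve}
Let $\diam S=\Delta$. Ball $i$ cuts $S$ with probability at most $2\theta\Delta/r_i$. If at most $N$ balls can reach $S$, all of scale at least $r\ge\theta\Delta$, then the expected number that split $S$ is at most $(2\theta\Delta/r)(1+2Ne^{-\theta})$.
\end{lemma}

When $r<\theta\Delta$, the last expression trivially bounds the probability that $S$ is cut.

Whenever the algorithm needs a carving, it draws a \emph{list} of $n^{20}$ independent outcomes and tries them all. All scales will be at most $n^4$, so the bounds above are at least $n^{-4}$ when $|S|\ge2$. By Hoeffding's inequality, with probability $1-2^{-n}$ a uniform member of the list obeys them up to a factor $2$, for all $S\subseteq X$ simultaneously. We assume this for all of the quasi-polynomially many lists drawn.

\begin{lemma}[after \cite{MPX,MPVX}]\label{lem:mpx}
Let $G_i$ be $1$-Lipschitz functions and let $\xi_i$ be independent exponential variables of mean $s$. Color each point $p$ with the index that maximizes $G_i(p)+\xi_i$. A set of diameter $\Delta$ receives several colors with probability at most $2\Delta/s$, and at most $e^{2\Delta/s}$ colors in expectation.
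\end{lemma}

\begin{lemma}\label{lem:ell}
Let $P\subseteq[0,2]^m$ be a polytope of polynomial description that contains $z^*+[0,1/n]^m$ for an unknown $z^*$. Suppose a subroutine maps each $z\in P$ to a vector $a\ge0$ of polynomial bit length with $a\cdot z<1/2$. Then we can make polynomially many calls, one of which returns a vector with $a\cdot z^*<1/2$.
\end{lemma}
\begin{proof}
Run the ellipsoid method~\cite{GLS} with the constraints of $P$ and the cuts $a\cdot z\ge1/2$. If $z^*$ satisfied every cut, so would the whole cube. This contradicts the decrease in volume.
\end{proof}

\section{A Quasi-Polynomial Approximation}\label{sec:alg}

\paragraph*{Definitions.}
The recursion has levels $j=L,\dots,0,-1$. At level $j$ we write $D=2^j$ and $\tau_i=D/\Lambda^i$.

\begin{definition}[Task]
A \emph{task} at level $j$ consists of a set $Y\subseteq X$ of diameter at most $D$, a $1$-Lipschitz \emph{price} $\pi:X\to\mathbb R_{\ge0}$ (or $\pi\equiv\infty$), and at most $(L-j)\Lambda^{23}$ \emph{requests}. A request $(u,t,q)$ asks for $q\le U$ points, preferably in $\ball(u,t)$.
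\end{definition}

\begin{definition}[Plan]
A \emph{plan} for a task partitions $Y$ into the following parts.
\begin{itemize}
\item For each request $(u,t,q)$, a set $S$ of $q$ points, of cost $2\omega\max_{p\in S}(d(p,u)-t)^+$.
\item \emph{Exported} points $p$, each of cost $\pi(p)/U$.
\item \emph{Clusters} $S$ of at most $U$ points, each of cost $\omega\diam S$.
\item \emph{Depots} $S\subseteq\ball(c,R)$ of any size, each of cost $\Lambda^4R+\sum_{p\in S}\max(d(p,c),R/\Lambda^2)/U$.
\end{itemize}
Its \emph{waste} is the sum of $(-|S|)\bmod U$ over its clusters and depots.
\end{definition}

Each procedure returns a \emph{table}, which holds the cheapest plan found for each value of the waste. We compare tables with \emph{references}, which represent what remains of the optimum and occur only in the analysis.

A number $\rho\in[0,\infty]$ is \emph{active} at a level if $\tau_4\le\rho\le8D$ there. This happens at no more than $24\alpha$ levels. Among the levels $0,\dots,L$ at which $\rho$ is active, let $n_j^+(\rho)$ count those above $j$ and let $n_j^-(\rho)$ count the others.

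\begin{definition}[Reference]
A \emph{reference} $H$ for a task serves each request $(u,t,q)$ with $q$ points of $Y\cap\ball(u,t)$. It partitions the rest of $Y$ into exported points, \emph{loose} points, and \emph{labelled} and \emph{unlabelled} clusters of at most $U$ points.

Loose points and labelled clusters are called \emph{items}. An item $S$ has a label $\rho\in[0,\infty]$ and a representative $u\in S$. The reference also has disjoint \emph{pools}. A pool is a nonempty set of items, with a center in $X$ and a radius that is at least each of their labels. Every loose point lies in a pool. We require the following.
\begin{enumerate}[label=(H\arabic*)]
\item An item in a pool with center $c$ satisfies $d(u,c)+\diam S\le(1+10\eta)^{n_j^+(\rho)}\rho$, which is at most $2\rho$.
\item An item in no pool with $\rho\le8D$ is \emph{exportable}, meaning $\pi(u)+\diam S\le K^3\rho$.
\item For all $x$ and $t>0$, the labelled clusters inside $\ball(x,t)$ with label above $8t$ have total diameter at most $2Mt$.
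\end{enumerate}
The waste of $H$ is the sum of $(-s)\bmod U$, where $s$ ranges over the cluster sizes and the numbers of loose points in the pools. Its value $\val_j(H)$ is the sum of
\begin{itemize}
\item $\pi(p)/U$ per exported point and $K^3\rho/U$ per loose point,
\item $\Lambda^5\diam S$ per unlabelled cluster and $(2\omega+C\alpha^2n_j^-(\rho))\diam S$ per labelled cluster,
\item $M\min(\tau_4,R)$ per pool of radius $R$.
\end{itemize}
\end{definition}

Here $C$ is a large constant, on which no constant hidden in Sections~\ref{ss:ops}--\ref{ss:dense} depends. Pools that become empty are always discarded. Lowering the price preserves all three conditions.

\begin{theorem}\label{thm:rec}
There is a quasi-polynomial procedure \Solve{} with the following property. For every task at level $j$ and every reference $H$ for it, the returned table contains a plan of waste at most $\waste(H)$ and cost at most $\kappa_j\val_j(H)$, where $\kappa_j=(1+O(\eps))^{j+1}\le3/2$.
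\end{theorem}

It is essential that one table works for all references, because we will build references from the output of the algorithm.

\paragraph*{Overview.}
The label of a cluster is, up to a constant, the cost of dissolving it. When $\rho$ is far below $D$, cuts are rare and cheap. When $\rho>8D$, condition (H3) says that there is little to cut. At the active levels in between, the value of the cluster releases $C\alpha^2$ times its diameter, and this pays for the partitions.

Section~\ref{ss:top} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:rec}. The latter is proved by induction, in two cases. If the value of $H$ is at most $\Lambda^{28}D$, we can guess all the places that need protection. Otherwise we learn them in two nested runs of the ellipsoid method. The outer run locates the large pools, and the inner run locates the clusters that are cut.

\subsection{From Plans to Clusterings}\label{ss:top}

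\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the task with $Y=X$, $j=L$, $\pi\equiv\infty$ and no requests. We turn an optimal clustering into a reference. For $t=1,2,4,\dots,2^L$, repeat the following while possible. Find $x$ such that the still unlabelled clusters inside $\ball(x,t)$ have total diameter at least $Mt$. Give them label $4t$, and put them in a pool with center $x$ and radius $4t$. At the end, give all remaining clusters label $\infty$.

Conditions (H1) and (H2) are immediate. Condition (H3) is trivial for $t<1$. For $t\ge1$ it follows from the stopping rule at the first power of two that is at least $\min(t,2^L)$. The pools have total value at most $4\opt$. So the reference has value $O(\alpha^3)\opt$, and its waste is at most $kU-n$.

Theorem~\ref{thm:rec} gives a plan with these bounds, and it exports no point. In each depot, sort the points by decreasing distance from the center and group them into consecutive clusters of size $U$, the last possibly smaller. The first cluster has diameter at most $2R$. Each later one has diameter at most twice the average distance to the center in the preceding one. So the total diameter is at most twice the cost of the plan. The waste is unchanged, and hence there are at most $k$ clusters.
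\end{proof}

\subsection{Cutting References and Lowering Prices}\label{ss:ops}

At level $-1$ we have $|Y|\le1$. Serving a request, exporting the point, or making it a singleton cluster matches any reference. Now fix $j\ge0$ and assume Theorem~\ref{thm:rec} at level $j-1$. Write $\kappa=\kappa_{j-1}$ and $\val=\val_{j-1}$, while $D$ and $\tau_i$ refer to level $j$. Let $\act(H)$ be the total diameter of the clusters with an active label. Then
\begin{equation}\label{eq:release}
\val(H)+C\alpha^2\act(H)\le\val_j(H).
\end{equation}
A pool of radius at least $\tau_4$ contributes $\Lambda^{18}D/2$ to $\val(H)$, whatever its exact radius.

To \emph{detach} an exportable item, we remove it from its pool, and export it if it is a loose point. This does not increase the value. To \emph{settle} a pool with $s$ loose points, we export $s\bmod U$ of them. Its waste becomes zero, at a cost of at most $D$ if $\pi\le D$ on $Y$.

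To \emph{restrict} a reference to the cells of a partition, we proceed as follows. A cut cluster in no pool is exported. A cut cluster in a pool becomes loose points of that pool, with the same label. A pool that meets several cells is replaced by one copy in each, and the copies are settled. This gives a reference on each cell, and the total waste does not increase. If $\pi\le D$ on $Y$ and no cluster of label above $8D$ is cut, the total value increases by at most the following \emph{charges}:
\begin{itemize}
\item $D$ for each cut unlabelled cluster, and $K^3\rho$ for each cut cluster of label $\rho$;
\item $2D$ plus the value of the pool, for each additional copy of a pool.
\end{itemize}
Call a random partition \emph{$t$-gentle} if every set of diameter $\Delta\le K^3t$ meets at most $1+\eps\Delta/t$ cells in expectation. It then cuts a set of any diameter $\Delta$ with probability at most $\Delta/t$.

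\begin{lemma}\label{lem:gentle}
Let $t\ge\tau_4$. Under a $t$-gentle partition, the unlabelled clusters, the clusters of label at most $t$, and the pools of radius at most $t$ have expected total charge $O(\eps)\val(H)$.
\end{lemma}
\begin{proof}
An unlabelled cluster of diameter $\Delta$ has expected charge at most $D\Delta/\tau_4\le\eps\Lambda^5\Delta$. A cluster of label at most $t$ has $\Delta\le K^3t$ and expected charge at most $\eps K^3\Delta$. A pool of radius $R\le t$ spans a set of diameter at most $4R$, so it has at most $4\eps R/t$ additional copies in expectation. Finally, $DR/t\le\Lambda^4\min(\tau_4,R)$, which is far below the value of the pool.
\end{proof}

For nonempty $\cA\subseteq Y$, define the lowered price
\[
\pi_\cA(p)=\min\big(\pi(p),\,\max(d(p,\cA),\tau_2)\big).
\]
It is $1$-Lipschitz and at most $D$ on $Y$. Let $s_\cA(H)$ be the decrease in the value of $H$ when $\pi$ is replaced by $\pi_\cA$.

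\begin{lemma}\label{lem:price}
Suppose a plan for the price $\pi_\cA$ has waste at most $\waste(H)$, and either serves all requests or ignores them all. In polynomial time we can list plans for the original task, one of which has waste at most $\waste(H)$ and additional cost at most $s_\cA(H)+O(\Lambda^4|\cA|D)$, plus $O(D)$ per ignored request.
\end{lemma}
\begin{proof}
Open a depot with $R=D$ at each point of $\cA$. Send each exported point with $\pi_\cA(p)<\pi(p)$ to the nearest one, where it pays what it paid before. From each new depot move fewer than $U$ points into a bag, so that the depot has no waste.

Let $\pi_0=\min_Y\pi$. If $\pi_0\le D$, put $e=0$. Otherwise guess the number $e<U$ that is congruent modulo $U$ to the number of points exported by $H$. From the bag, serve the ignored requests and export $e$ points. An ignored request costs at most $2\omega D$, because its ball meets $Y$ if its quota is positive. Whenever the bag runs empty, refill it with an old exported point, a whole cluster, $U$ points of a depot, or a whole depot of fewer than $U$ points. This increases neither cost nor waste, and $H$ shows that there are enough points. At most $(|\cA|+1)U$ points remain in the bag.

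If $\pi_0\le D$, export them, at price at most $2D$. Otherwise put them in one more depot with $R=D$. In that case exactly $e$ points are exported, so the waste is congruent to $\waste(H)$ modulo $U$. It is also less than $\waste(H)+U$, hence at most $\waste(H)$. The exports cost at most $e(\pi_0+D)/U\le s_\cA(H)+2D$.
\end{proof}

The \emph{anchor} of a pool is a point of $Y$ nearest to its center. The representative of any member of label $\rho$ is within $4\rho$ of the anchor. A \emph{base partition} is a carving of $Y$ of rate $\ell$, with all points of $Y$ as centers and scale $D/8$. Its cells have diameter at most $D/2$, and it cuts a set of diameter $\Delta$ with probability $O(\ell\Delta/D)$.

\subsection{The Sparse Case}\label{ss:sparse}

\begin{lemma}\label{lem:sparse}
With quasi-polynomially many calls at level $j-1$, we can compute a table with the following property. For every reference with $\val(H)\le\Lambda^{28}D$, it contains a plan of waste at most $\waste(H)$ and cost at most $(1+O(\eps))\,\kappa\,(\val(H)+O(\alpha)\act(H))$.
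\end{lemma}
\begin{proof}
Guess the set $\cA$ of anchors of the pools of radius above $\tau_1$. There are $O(\Lambda^{10})$ of them. Under $\pi_\cA$, their members of label above $\tau_1$ are exportable. Detach these members, settle the pools, and reduce their radii to $\tau_1$. This adds $O(\eps)\val(H)$ to the value.

Take a base partition from a list. Consider the clusters that it cuts and that have label at most $8D$ and diameter at most $D/8$. For nine tenths of the list there are at most $\Lambda^{29}$ of them, and we consider only these base partitions. Guess their representatives, and carve around them with rate $\beta$ and scale $D/8$. Divide the remaining points by the base partition. By Lemma~\ref{lem:carve}, the result is $\tau_1$-gentle.

A cluster of label at most $8D$ and diameter $\Delta\le D/8$ is now cut only if one of the new balls splits it. Indeed, if the base partition cuts it, then its own ball contains it. So every cluster of label at most $8D$ is cut with probability $O(\alpha\Delta/D)$. With Lemma~\ref{lem:gentle}, the expected charge is $O(\alpha)\act(H)+O(\eps)\val(H)$.

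If no unlabelled cluster and no pool is cut, the charges do not need the assumption $\pi\le D$, and for empty $\cA$ we keep the price $\pi$. Otherwise we add an arbitrary point of $Y$ to $\cA$. For this point Lemma~\ref{lem:price} costs $O(\Lambda^4D)$, which we add to the charge of a cut unlabelled cluster or pool. In expectation this adds $O(\Lambda^4\ell\Delta)$ per unlabelled cluster and $O(\Lambda^8\min(\tau_4,R))$ per pool. Both are $O(\eps)$ fractions of the corresponding values. The cost of the anchors is also $O(\eps)\val(H)$.

By (H3), the clusters of label above $8D$ have total diameter at most $2MD$, so $O(\ell M)$ of them are cut in expectation. By Markov's inequality, some outcome cuts at most $\Lambda^{23}$ of them and has at most ten times the expected charge. Replace each such cut cluster $S$ by a guessed request $(u,\diam S,|S|)$, which the points of $S$ serve. Then restrict the reference to the cells.

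Call \Solve{} on every cell with every vector of quotas. Combine the tables by dynamic programming over the cells, recording the total waste and the quotas filled. Turn the points that serve each new request into a cluster. It has the same waste as $S$, and its cost is at most $2\omega\diam S$ plus the cost already paid for the request. The first term is covered by the value of $S$. The induction hypothesis and Lemma~\ref{lem:price} give the bound. There are $n^{\Lambda^{O(1)}}$ guesses and states.
\end{proof}

\subsection{Repairing a Plan}\label{ss:repair}

In this subsection and the next, there are no requests and $\pi\le D$ on $Y$. Let
\[
r(p)=\max(\pi(p),\tau)/\gamma,\qquad\text{where }(\tau,\gamma)\text{ is }(\tau_1,K^4)\text{ or }(\tau_2,K).
\]
This function is $(1/K)$-Lipschitz, and $\tau_3\le r\le D/K$ on $Y$. Put $N(x)=\ball(x,20r(x))$. Call $x$ \emph{light} for a vector $z\in\mathbb R^Y_{\ge0}$ if $z(\ball(x,50r(x)))<\Lambda^{-13}$. If $N(x)$ and $N(x')$ intersect, then $x'\in\ball(x,50r(x))$. So every measure $\mu$ on $Y$ satisfies
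\begin{equation}\label{eq:light}
\sum_{x\text{ light}}z_x\,\mu(N(x))\le\Lambda^{-13}\mu(Y).
\end{equation}

We \emph{trim} a plan by exporting each cluster $S$ with $\omega\diam S\ge\max_S\pi$. This increases neither cost nor waste. The \emph{small parts} of a trimmed plan are its clusters and its depots with $2R\le\tau_3$. A small part has diameter at most $r(p)$ for each of its points $p$. Fix a division of each small part into \emph{blocks} of $U$ points and at most one smaller block. The blocks have the same total waste as the part.

A family of \emph{holes} with centers $A\subseteq Y$ consists of disjoint sets $Z_x\subseteq Y\cap\ball(x,r(x))$ for $x\in A$. A trimmed plan $F$ defines a reference $\fil(F)$ on their union. The blocks that lie inside a single hole are its unlabelled clusters, and all its other points are exported.

\begin{lemma}[Repair]\label{lem:repair}
Let $\cF$ be a table of trimmed plans that contains one of cost zero. In expected polynomial time, with polynomially many calls at level $j-1$, we can compute a table $\cF'$ and a measure $\mu$ with $\mu(Y)\le\Lambda^{12}$ such that the following holds. Let $\kappa\le\kappa'\le2$ and $V\le n^2D$. Suppose a random family of holes with fixed centers $A$ satisfies:
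\begin{enumerate}[label=(R\arabic*)]
\item $\sum_{x\in A}\mu(N(x))<1$.
\item For every $S\subseteq Y$, the expected number of holes that cut $S$ is at most $(\diam S)/\tau_4$ times the number of $x\in A$ for which $\ball(x,r(x))$ meets $S$.
\item With probability at least $1/2$, there are numbers $w_0,V_0\ge0$ and level-$(j-1)$ references $H_x$ on the holes such that
\[
w_0+\sum_x\waste(H_x)\le w,\qquad V_0+\sum_x\val(H_x)\le V,
\]
and, for every $F\in\cF$, some plan in $\cF$ has waste at most $w_0+\waste(\fil(F))$ and cost at most $\kappa'(V_0+\val(\fil(F)))$.
\end{enumerate}
Then $\cF'$ contains a plan of waste at most $w$ and cost at most $(1+O(\eps))\kappa'(V+D)$.
\end{lemma}

A plan of cost zero can always be supplied, by trimming the plan that consists of singleton clusters.

\begin{proof}
Consider every budget $B=(1+\eps)^iD\in[D,n^3D]$ and every multiple $b$ of $\eps B$ in $[0,3B]$. For each of these $O(\ell^5)$ pairs, let $F$ be a plan of least waste among those in $\cF$ of cost at most $b$, and do the following.

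\paragraph*{Moves.}
For $x\in Y$, let $Y_x$ be the union of $Y\cap\ball(x,r(x))$ with the small parts that meet this ball. Then $Y_x\subseteq\ball(x,3r(x))$, so we can call \Solve{} on $Y_x$ at level $j-1$. A \emph{move} at $x$ is a plan from the resulting table. Its \emph{gain} is the waste of the blocks in $Y_x$ minus its own waste.

Moves with disjoint sets $Y_x$ can be applied together. Remove these sets from $F$ and insert the moves. Then export fewer than $U$ points from each depot of $F$ that is not small, so that it has no waste. Such a depot costs at least $\Lambda D/2$, so the last step adds at most $\eps\cost(F)$. The waste drops by at least the total gain.

\paragraph*{Choosing moves.}
Consider the $\Gamma=O(\ell^3)$ \emph{classes} $c=(1+\eps)^i\eps B/n\le4B$, $i\ge0$. Let $g_c(x)$ be the best gain of a move at $x$ of cost at most $c$. For each class, scan the points with $g_c(x)>0$ by decreasing gain. \emph{Pick} $x$ unless $N(x)$ contains an earlier pick of this class. Thus every scanned point $x$ has a pick of at least its own gain in $N(x)$.

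Two picks \emph{conflict} if their sets $Y_x$ intersect. Picks of one class do not conflict. Moreover, a pick conflicts with at most one pick of any other class, since two such picks $x',x''$ would satisfy $d(x',x'')\le13\min(r(x'),r(x''))$.

Divide the picks of each class into consecutive groups of size $q=10\Gamma\ell$, and discard an incomplete last group. We select one pick from each group, without conflicts. To do so, mark each pick with probability $1/\Gamma$, and keep it if it conflicts with no marked pick. Within a group, picks are kept independently, each with probability at least $1/(e\Gamma)$. So with probability at least $1/2$ every group keeps a pick, and we repeat until this happens. A knapsack computation finds the cheapest subset of the selected moves for each total gain. We add the resulting plans to $\cF'$.

\paragraph*{The measure.}
Define a measure $m$ by placing the diameter of each block on one of its points, and $\pi(p)/U$ on each point $p$ in no block. The blocks of a small depot have total diameter at most $2\Lambda^2$ times its cost. A point of any other depot pays at least $D/(2\Lambda^5U)$. Hence $m(Y)\le2\Lambda^5\cost(F)\le6\Lambda^5B$.

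Add $40\Lambda^5m/(\eps B)$ to $\mu$. Also add mass $q/i$ at the $i$-th pick of each class. Over all pairs $(B,b)$, the total mass is $O(\Lambda^{10}\ell^7)\le\Lambda^{12}$.

\paragraph*{Analysis.}
Fix $B$ with $V+D\le B\le(1+\eps)(V+D)$. For each $b$ and each $x\in A$, define a reference $J_x$ on $Y_x\setminus Z_x$. Its unlabelled clusters are the blocks in $Y_x$ that avoid $Z_x$, and its other points are exported. Let $I$ count the pairs of a hole and a block that it cuts. Then
\[
E_b:=\val(\fil(F))+\sum_{x\in A}\val(J_x)\le2\Lambda^5\sum_{x\in A}m(Y_x)+2DI.
\]
By (R2), the expectation of $E_b$ is at most $4\Lambda^5\sum_xm(Y_x)$. By (R1), the expectation of $\sum_bE_b$ is then below $\eps B/10$. So we can fix an outcome as in (R3) in which $E_b\le\eps B$ for every $b$.

Choose the least $b\ge\kappa'(V_0+\eps B)$, and apply (R3) to its plan $F$. The plan that (R3) provides has cost at most $b$. Since $F$ has the least waste among such plans,
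\[
\waste(F)\le w_0+\waste(\fil(F)).
\]
Next apply the induction hypothesis to $H_x\cup J_x$. It gives a move at $x$ of cost at most $\kappa(\val(H_x)+\val(J_x))$. Its gain is at least the waste of the blocks inside $Z_x$, minus $\waste(H_x)$. These gains sum to at least $\waste(F)-w$. Keep those of positive gain, call them \emph{target} moves, and round their costs up to classes.

It remains to replace the targets by selected moves. Consider the $t$ targets of highest gain in a class. Each has a pick of at least its own gain in $N(x)$. If all these picks had index at most $tq$, the sum in (R1) would be at least $t\cdot q/(tq)=1$. So one has a larger index. Therefore the $t$-th group is complete, and its selected move gains at least as much as the $t$-th target.

Replacing every target in this way gives a plan of waste at most $w$. Its cost is at most
\[
(1+\eps)b+(1+\eps)\kappa\Big(\sum_x\val(H_x)+\eps B\Big)+\eps B\le(1+O(\eps))\kappa'(V+D).\qedhere
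\]
\end{proof}

\subsection{Learning Where Clusters Are Cut}\label{ss:tame}

Call a reference on $Y$ \emph{tame} if all its pools have radius at most $\tau_2$ and all its labels are at most $8D$. For a tame reference we require (H1) only in the weaker form of level $j-1$.

\begin{lemma}\label{lem:tame}
With polynomially many calls at level $j-1$, we can compute a table with the following property. For every tame $H$, it contains a plan of waste at most $\waste(H)$ and cost at most $(1+O(\eps))\,\kappa\,(\val(H)+O(\alpha)\act(H)+D)$.
\end{lemma}
\begin{proof}
Use $r=\max(\pi,\tau_1)/K^4$, and draw a list of base partitions. For each base partition $Q$, let $z^{*Q}\in\{0,1\}^Y$ indicate the representatives $u$ of the clusters that are cut by $Q$, have label at least $\tau_1$, and have diameter at most $r(u)/2$.

Clusters with this label and diameter are exportable, so their labels are at least $Kr(u)$. By (H3), those represented in $\ball(x,1000r(x))$ have total diameter at most $MD$. On average, $O(\ell M)$ of them are cut. So Lemma~\ref{lem:ell} applies to $z^*$ and the polytope of all $z=(z^Q)_Q$ with entries in $[0,2]$ and
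\begin{equation}\label{eq:poly}
\operatorname{avg}_Q\,z^Q(\ball(x,1000r(x)))\le\Lambda^{23}\qquad\text{for all }x\in Y.
\end{equation}

\paragraph*{The subroutine.}
Given $z$, do the following for each $Q$. Among the points that are not light for $z^Q$, choose a maximal set of \emph{guards} whose balls $\ball(x,50r(x))$ are disjoint. Draw a list of carvings around the guards, with rate $\beta$ and scales $200r(x)$. Each carving, followed by $Q$ on the remaining points, gives a partition $\cP$ of $Y$ into cells of diameter at most $D/2$.

Call \Solve{} on the cells, combine the tables by dynamic programming, and trim. Lemma~\ref{lem:repair} then gives a measure $\mu_\cP$ and a table, which we add to the output. Return the coefficients of the linear function
\[
y\mapsto\operatorname{avg}_{Q,\cP}\sum_{x\text{ light for }z^Q}y^Q_x\,\mu_\cP(N(x)).
\]
By \eqref{eq:light}, its value at $z$ is at most $1/\Lambda$.

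\paragraph*{Analysis.}
Consider a call in which the value at $z^*$ is below $1/2$. Let $A_Q$ be the set of points indicated by $z^{*Q}$ that are light for $z^Q$. Then (R1) holds for more than half of the pairs $(Q,\cP)$.

Form holes by a fresh carving around $A_Q$, with rate $\beta$ and scales $r(x)/2$. The number of holes that cut a set is at most twice the number of balls that cut it. So (R2) follows from the first part of Lemma~\ref{lem:carve}.

Now choose $(Q,\cP)$ uniformly, take the holes as cells, and divide the other points by $\cP$. Consider a set that contains $p$ and has diameter at most $r(p)/2$. By \eqref{eq:poly}, the average number of hole balls that can reach it is at most $\Lambda^{23}$. For guard balls the average is at most $\Lambda^{36}$, because the guards have disjoint balls of $z^Q$-mass at least $\Lambda^{-13}$. Both numbers are below $e^\beta$, so the partition is $\tau_2$-gentle by Lemma~\ref{lem:carve}.

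We restrict $H$ to this partition. Lemma~\ref{lem:gentle} covers everything except the clusters of label above $\tau_2$. Such a cluster is exportable. If it has diameter $\Delta$, exporting it costs at most $\pi(u)+\Delta=O(r(u)+\Delta)$. When $\Delta>r(u)/2$, this is $O(\Delta)$. Otherwise a hole ball or guard ball splits it with probability $O(\alpha\Delta/r(u))$, at expected cost $O(\alpha\Delta)$.

Suppose that no such ball splits it. If its label is at least $\tau_1$, it is not cut at all: when $Q$ cuts it, it lies in its own hole ball or in the ball of a guard. If its label is below $\tau_1$, the expected cost due to $Q$ is $O(\ell\Delta\tau_1/D)=O(\Delta)$.

The expected total charge is thus $O(\alpha)\act(H)+O(\eps)\val(H)$. Let $V$ be $\val(H)$ plus ten times this bound. For at least four fifths of the pairs $(Q,\cP)$, the restricted references have total value at most $V$ with probability at least $1/2$. Fix such a pair that also satisfies (R1).

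Let $w_0$ and $V_0$ be the total waste and value outside the holes. Every block of a combined plan $F$ lies in one cell of $\cP$. So $\fil(F)$ and the references outside the holes together form references on the cells of $\cP$, at no further charge. The induction hypothesis on these cells gives (R3) with $\kappa'=\kappa$ and $w=\waste(H)$. Since $H$ has at most $n$ clusters, items and pools of each kind, $V\le n^2D$. Lemma~\ref{lem:repair} completes the proof.
\end{proof}

\subsection{Learning the Pools}\label{ss:dense}

Call an item or pool \emph{large} if its label or radius exceeds $\tau_4$. Large pools may overlap without bound, so we cannot afford to copy them into every hole they meet. We move their members between pools instead.

\begin{lemma}[Splitting]\label{lem:split}
Suppose that there are no requests, $\pi\le D$ on $Y$, and all labels of $H$ are at most $8D$. Let $r=\max(\pi,\tau_2)/K$, and let $A$ consist of the anchors $x$ of large pools with $\pi(x)>\tau_2$. There is a random family of holes with centers $A$ that satisfies (R2), such that with probability at least $1/2$ the following holds. There are level-$(j-1)$ references $H_x$ on the holes and a tame reference $H_0$ on the other points, with $\act(H_0)\le\act(H)$, total waste at most $\waste(H)$, and total value at most
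\[
(1+O(\eps))\val(H)+O(\alpha^2)\act(H).
\]
\end{lemma}
\begin{proof}
For $c\in X$, put $a(c)=0$ if $c$ is the center of a large pool, and $a(c)=\pi(c)/K^2$ otherwise. Let $\phi(p)=\min_c(a(c)+d(p,c))$. This function is $1$-Lipschitz, and $\phi\le r/K$. By (H1) and (H2), every large item has $\phi(u)\le K\rho$. We give each point of $X$ a \emph{home} in $X$ and a color in $A\cup\{0\}$, in two stages.

\paragraph*{First stage.}
Put $g_0=0$ and $g_x(c)=r(x)/2-d(c,x)$ for $x\in A$. Draw independent exponential variables $\xi_i$ of mean $\eta\tau_3$. Let $v(c)=\max_i(\eta g_i(c)+\xi_i)$, and let $i(c)$ be the maximizing index. The home of $p$ is a point $c$ that maximizes $v(c)-a(c)-d(p,c)$, and the color of $p$ is $i(c)$.

Exchanging the two maxima shows that this is the coloring of Lemma~\ref{lem:mpx}, with
\[
G_i(p)=\max_c\big(\eta g_i(c)-a(c)-d(p,c)\big).
\]
On the other hand, $v$ is $\eta$-Lipschitz. Comparing the home $c$ with a minimizer for $\phi(p)$ gives $a(c)+d(p,c)\le\phi(p)+\eta(d(p,c)+\phi(p))$. Hence $a(c)+d(p,c)\le(1+3\eta)\phi(p)$.

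\paragraph*{Second stage.}
Consider the large clusters with $\phi(u)\ge\tau_3$ and diameter at most $\eta\phi(u)$. Carve around the representatives of those cut in the first stage, with rate $\beta$ and scales $\eta\phi(u)$. A point that joins the ball of $u$ takes the first-stage home and color of $u$. Such a point has $\phi(p)\ge(1-2\eta)\phi(u)$. So in the end every point $p$ has the color $i(c)$ of its home $c$, and
\begin{equation}\label{eq:home}
a(c)+d(p,c)\le(1+10\eta)\phi(p).
\end{equation}
In particular, the center of a large pool is its own home. If the home of $p$ is not such a center, then $\pi(p)\le2K^2\phi(p)$.

\paragraph*{Cut probabilities.}
Let $p\in S$ and $f=\max(\phi(p),\tau_3)$, and suppose $\Delta=\diam S\le\eta f/(2\beta)$. Consider a cluster eligible for the second stage whose ball could reach $S$. It has $f/2\le\phi(u)\le2f$, it lies in $\ball(p,7\eta f)$, and its label is at least $f/(2K)>56\eta f$. By (H3), these clusters have total diameter at most $MD$. By Lemma~\ref{lem:mpx}, the expected number of them cut in the first stage is $O(\alpha M\Lambda^3)\le e^\beta$.

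By Lemma~\ref{lem:carve}, the expected number of balls that split $S$ is therefore $O(\alpha^2\Delta/f)$. Together with Lemma~\ref{lem:mpx}, this shows that the final coloring is $\tau_4$-gentle.

\paragraph*{The holes.}
With probability at least $9/10$, all $\xi_i$ are at most $\eta\tau_2/(100K)$. If this fails, we make all holes empty. Otherwise let $Z_x$ consist of the points of $Y$ of color $x$. The home $c$ of such a point has $g_x(c)\ge-r(x)/100$, so \eqref{eq:home} gives $Z_x\subseteq\ball(x,r(x))$. Gentleness now implies (R2). Conversely, a point within $r(x)/10$ of some $x\in A$ has a home with $g_x(c)\ge r(x)/4$, so its color is not $0$.

\paragraph*{The references.}
We restrict $H$ to the color classes as usual, except for the large items and pools. A large pool gets a copy in each color that occurs on its center or on a member that is not large. These points form a set of diameter at most $4\tau_4$. So, as in Lemma~\ref{lem:gentle}, all charges so far have expectation $O(\eps)\val(H)$.

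Consider an uncut large item in a pool, and let $c$ be the home of its representative. If $c$ is the center of a large pool, move the item to the copy of that pool of color $i(c)$. By \eqref{eq:home}, its distance to the center grows by a factor of at most $1+10\eta$. Its label is active, so (H1) holds at level $j-1$. If $c$ is not such a center, then $\pi(u)\le4K^2\rho$ and we detach the item.

Next consider a cut large cluster of diameter $\Delta$. Each of its points $p$ whose home is the center of a large pool becomes a loose point of that pool, with label $2\phi(p)$. The others are exported. This costs $O(\phi(u)+\Delta)$. The expected cost is $O(\alpha^2\Delta)$, by three cases.
\begin{itemize}
\item If $\Delta>\eta\phi(u)/(2\beta)$, the cost itself is $O(\alpha^2\Delta)$.
\item Otherwise, if $\phi(u)<\tau_3$, the cluster is cut with probability $O(\alpha^2\Delta/\tau_3)$.
\item Otherwise, it is cut only if a ball of the second stage splits it, because it has its own ball whenever the first stage cuts it. This has probability $O(\alpha^2\Delta/\phi(u))$.
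\end{itemize}
We raise the radii of large pools as needed, which does not change their values.

Finally, consider an item of color $0$ and label $\rho>\tau_2$ in a pool with anchor $x$. We have $d(u,x)\le4\rho$. Either $\pi(x)\le\tau_2$, or $x\in A$ and $\pi(x)=Kr(x)\le10Kd(u,x)$. In both cases the item is exportable. Detach all such items, and reduce the radii of the pools of color $0$ to at most $\tau_2$. This makes $H_0$ tame.

Settle all copies of large pools, at a cost of $D$ each, which is an $O(\eps)$ fraction of their value. The total waste is then at most $\waste(H)$. Markov's inequality bounds the total charge with probability at least $9/10$.
\end{proof}

\begin{lemma}\label{lem:dense}
With polynomially many calls at level $j-1$, we can compute, for any task, a table with the following property. For every reference with $\val(H)>\Lambda^{28}D$, it contains a plan of waste at most $\waste(H)$ and cost at most $(1+O(\eps))\,\kappa\,(\val(H)+O(\alpha^2)\act(H))$.
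\end{lemma}
\begin{proof}
Guess the number $h\le n$ of large pools, and let $z^*$ indicate their anchors. We apply Lemma~\ref{lem:ell} to $\{z\in[0,2]^Y:z(Y)\le h+1\}$.

\paragraph*{The subroutine.}
Given $z$, let $t(x)$ be the least radius with $z(\ball(x,t(x)))\ge\Lambda^{-13}$, or $\infty$ if there is none. Scan the points with finite $t(x)$ in increasing order of $t(x)$, and select $x$ if its ball avoids those selected before. Let $\cA$ consist of the selected points and one arbitrary point of $Y$. Then
\[
|\cA|\le(h+2)\Lambda^{13},\qquad d(x,\cA)\le2t(x)\quad\text{for all }x\in Y.
\]
Ignore the requests, use the price $\pi_\cA$, and compute the table of Lemma~\ref{lem:tame}. Trim it and apply Lemma~\ref{lem:repair} with $r=\max(\pi_\cA,\tau_2)/K$. Convert the resulting plans by Lemma~\ref{lem:price}, and add them to the output. Return the coefficients of $y\mapsto\sum_{x\text{ light}}y_x\,\mu(N(x))$. By \eqref{eq:light}, the value at $z$ is below $1/2$.

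\paragraph*{Analysis.}
Consider a call in which the value at $z^*$ is below $1/2$. We turn $H$ into a reference $H'$ for $\pi_\cA$ without requests. Export the points that serve requests, at cost at most $\Lambda^{24}D$. Make the clusters of label above $8D$ unlabelled, at cost at most $2\Lambda^5MD=2\Lambda^{27}D$ by (H3). Detach the loose points of label above $8D$, and settle their pools. The waste does not increase, and
\[
\val(H')\le(1+O(\eps))\val(H)-s_\cA(H).
\]

Apply Lemma~\ref{lem:split} to $H'$. Each center $x\in A$ has $\pi_\cA(x)>\tau_2$, so $t(x)\ge\pi_\cA(x)/2>50r(x)$. Thus $x$ is light, and (R1) holds.

For every plan $F$, the reference $H_0\cup\fil(F)$ is tame. So Lemma~\ref{lem:tame} gives (R3) with
\[
\kappa'=(1+O(\eps))\kappa,\qquad w_0=\waste(H_0),\qquad V_0=\val(H_0)+O(\alpha)\act(H)+D,
\]
and with $w=\waste(H)$ and $V=(1+O(\eps))\val(H')+O(\alpha^2)\act(H)+D\le n^2D$. Lemma~\ref{lem:repair} now yields a plan of waste at most $w$ and cost at most $(1+O(\eps))\kappa(V+D)$.

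Converting it adds $s_\cA(H)+O((h+2)\Lambda^{17}D+\Lambda^{24}D)$. The first term is offset by the decrease in $\val(H')$. The second is $O(\eps)\val(H)$, because $\val(H)\ge\max(h\Lambda^{18}/2,\Lambda^{28})D$.
\end{proof}

\subsection{The Complete Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
At level $j\ge0$, \Solve{} runs the procedures of Lemmas~\ref{lem:sparse} and~\ref{lem:dense} and merges their tables. One of the two lemmas applies to any given reference. If $C$ is large enough, \eqref{eq:release} bounds the cost by $(1+O(\eps))\kappa_{j-1}\val_j(H)$. Since $L\eps=O(1/\ell)$, we have $\kappa_j\le3/2$ at all levels.

\paragraph*{Running time.}
Each call spends $n^{\Lambda^{O(1)}}$ time and makes $n^{\Lambda^{O(1)}}$ calls at the next level. Prices, costs and measures are rationals of polynomial bit length. The depth is $O(\log n)$, so the total time is $n^{(\log n)^{O(1)}}$. We stop each random selection in Lemma~\ref{lem:repair} after $n$ attempts. Each selection and each list then fails with probability at most $2^{-n}$, so with high probability none fails. In that event the guarantee holds for all references simultaneously.
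\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ASS} H.-C. An, M. Singh, O. Svensson. LP-based algorithms for capacitated facility location. FOCS 2014.
\bibitem{Aro} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45(5), 1998.
\bibitem{AS} A. Arutyunova, M. Schmidt. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. STACS 2021.
\bibitem{BC} S. Bandyapadhyay, T. Chen. Improved FPT approximation for sum of radii clustering with mergeable constraints. APPROX 2025.
\bibitem{BLS} S. Bandyapadhyay, W. Lochet, S. Saurabh. FPT constant-approximations for capacitated clustering to minimize the sum of cluster radii. SoCG 2023.
\bibitem{Bar} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
\bibitem{BGK} Y. Bartal, L.-A. Gottlieb, R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. STOC 2012.
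\bibitem{BERW} M. Buchem, K. Ettmayr, H. Rosado, A. Wiese. A $(3+\eps)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. SODA 2024.
\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
\bibitem{CDHRS} L. Carta, L. Drexler, A. Hennes, C. R\"osner, M. Schmidt. FPT approximations for fair $k$-min-sum-radii. ISAAC 2024.
\bibitem{CP} M. Charikar, R. Panigrahy. Clustering to minimize the sum of cluster diameters. \emph{J. Comput. Syst. Sci.} 68(2), 2004.
\bibitem{CHK} M. Cygan, M. Hajiaghayi, S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. FOCS 2012.
\bibitem{DL} Dai and Li. Capacitated sum of radii: improved FPT approximations and hardness bounds. arXiv:2612.07177, 2026.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC 2003.
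\bibitem{Feng} H. Feng, Z. Li, C. Fan, J. Huang, Q. Feng. Optimal FPT approximations for capacitated sum of radii. arXiv:2612.36267, 2026.
\bibitem{FG} A. Filtser, A. Gadekar. FPT approximations for capacitated sum of radii and diameters. 2026.
\bibitem{Gad} A. Gadekar. On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398, 2026.
\bibitem{GKKPV} M. Gibson, G. Kanade, E. Krohn, I. Pirwani, K. Varadarajan. On metric clustering to minimize the sum of radii. SWAT 2008.
\bibitem{GGY1} F. Grandoni, A. Gupta, J. Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895, 2026.
\bibitem{GGY2} F. Grandoni, A. Gupta, J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
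\bibitem{IV} T. Inamdar, K. Varadarajan. Capacitated sum-of-radii clustering: an FPT approximation. ESA 2020.
\bibitem{JKY} R. Jaiswal, A. Kumar, J. Yadav. FPT approximation for capacitated sum of radii. ITCS 2024.
\bibitem{KS} S. Khuller, Y. Sussmann. The capacitated $k$-center problem. \emph{SIAM J. Discrete Math.} 13(3), 2000.
\bibitem{Li} S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. SODA 2015.
\bibitem{MPVX} G. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
\bibitem{MPX} G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:carve}]
Ball $i$ cuts $S$ when $T_i$ lies in an interval $[t^-,t^+)\subseteq[0,1]$ of length at most $\Delta/r_i$, up to events of probability zero. The density of $T_i$ is at most $2\theta$, which gives the first claim. The ball contains $S$ with probability $p_i=(e^{-\theta t^+}-e^{-\theta})/(1-e^{-\theta})$. For $\theta\Delta\le r$, it cuts $S$ with probability
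\[
\frac{e^{-\theta t^-}-e^{-\theta t^+}}{1-e^{-\theta}}\le\big(e^{\theta\Delta/r}-1\big)\frac{e^{-\theta t^+}}{1-e^{-\theta}}\le\frac{2\theta\Delta}{r}\big(p_i+2e^{-\theta}\big).
\]
Multiply by $\prod_{h<i}(1-p_h)$, the probability that no earlier ball contains $S$. Then sum over the $N$ balls, using $\sum_ip_i\prod_{h<i}(1-p_h)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mpx}]
Fix a point $p$ of the set. If color $i$ occurs on the set, then $G_i(p)+\xi_i$ is within $2\Delta$ of the largest such value. Condition on the $(t+1)$-st largest value and on the set of the $t$ indices above it. By memorylessness, each of these $t$ values is independently within $2\Delta$ of it with probability at most $1-e^{-2\Delta/s}$. So more than $t$ colors occur with probability at most $(1-e^{-2\Delta/s})^t$. Taking $t=1$ gives the first claim, and summing over $t\ge0$ gives the second.
\end{proof}

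\end{document}
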